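# The best auxiliary information: partitions and lower bounds for the informed empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arradi-Alaoui showed that incorporating $m$ known expectations into the empirical measure makes the limiting empirical process more concentrated. We determine the largest gain that can be guaranteed over the laws sharing these expectations. Consider real observations with an atomless law, square integrable auxiliary functions fixed before sampling, and the Kolmogorov–Smirnov distance. We prove that the probabilities of some partition into at most $m+1$ intervals give a minimax risk at least as small, at every sample size $n$. As $n\to\infty$, the worst-case normalized error of any estimator is stochastically at least $(m+1)^{-1/2}$ times the maximum of $m+1$ independent Kolmogorov variables. This bound is attained if and only if the information amounts to $m$ equally spaced quantiles. As $m\to\infty$, we find the best minimax expected error with its exact constant, uniformly in $n$. For a countable, uniformly bounded class of functions, the worst-case asymptotic variance can be made arbitrarily small if and only if the bracketing numbers are finite. We end with an application to known Gaussian moments.

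*Keywords:* auxiliary information, empirical processes, minimax risk, Kolmogorov–Smirnov distance, post-stratification, bracketing.

*AMS Subject Classification:* 62G30; 62C20; 62G20; 60F17.

## 1 Introduction

A sample often comes with a few exact figures about the population, such as a mean, some proportions or the quartiles given by a census. Survey statisticians have long used such figures to reweight their observations. If only $m$ figures can be supplied, it is natural to ask which ones are the most useful. A confidence band or a sample size calculation must be valid for every law compatible with the figures, so we measure their value in the worst case over these laws.

In [1], the information $I$ given by $m$ expectations $Pg$ is used to define an informed empirical measure $\mathbb P_n^I$. The process $\sqrt n(\mathbb P_n^I-P)$ is shown to converge to a Gaussian process $G_I$ whose supremum is stochastically smaller than that of the Brownian bridge. Related results are obtained in [19] for empirical likelihood and in [2] for the raking-ratio method. Semiparametric theory [11, 22] shows that $G_I$ cannot be improved for given $P$ and $g$. In [17, 18] the number of expectations grows with $n$, at a fixed law. Choosing $g$ for a fixed law amounts to approximating a Gaussian process, a problem studied for the uniform norm in [12] with general linear functionals and in [20] with point evaluations. In all these works the gain depends on $P$. Without auxiliary information, the worst-case problem was solved by Dvoretzky, Kiefer and Wolfowitz [7], see also [14]. We know of no earlier solution for the best information of size $m\ge1$.

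Our contribution is to solve this problem for distribution functions on the line. Let $K$ be the Kolmogorov distribution function. For any square integrable $g$ fixed before sampling, any value of $Pg$ compatible with an atomless law, and any estimators $\hat F_n$, we prove that
$$\liminf_{n\to\infty}\ \sup_{P\text{ satisfying }I}\ \mathbb P\big(\sqrt n\,\|\hat F_n-F_P\|_\infty>\lambda\big)\ \ge\ 1-K\big(\lambda\sqrt{m+1}\big)^{m+1},\qquad \lambda>0.$$
Equality is reached by $\mathbb P_n^I$ when the quantiles of orders $j/(m+1)$ are known, and by no other information. We also give a comparison with partitions that holds at each $n$, and an exact first-order formula for the risk when $m$ is large. The starting point is Carathéodory's theorem, which is classical in moment problems [10, 24] and is used in [16] to show the limits of finite information in Bayesian inference. The additional observation is that each atom of an extreme solution of the moment problem can be replaced by an arbitrary law on a small set, without changing the known expectations.

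Section 2 sets the notation. In Section 3 we show that every information is dominated by a partition. Section 4 contains the optimal concentration bound, its equality case and the formula for large $m$. General classes of functions are treated in Section 5. In Section 6 we return to the example of [1], a known mean and variance.

## 2 Framework

Let $(\mathcal X,\mathcal A,\mu)$ be a probability space. An *information $I$ of size $m$* is a function $g=(g_1,\dots,g_m)^T\in L^2(\mu)^m$ such that $\mu g=0$ and $\mu gg^T$ is invertible. Thus $\mu$ is one law satisfying $I$. The function $g$ may be tailored to $\mu$, but it does not depend on the sample.

Let $\mathcal D$ be the set of laws whose density with respect to $\mu$ lies between two positive constants, which may depend on the law. Set
$$\mathcal P^I=\{P\in\mathcal D:\ Pg=0\}.$$
We observe $X_1,\dots,X_n$ i.i.d. with law $P\in\mathcal P^I$. The matrix $\Sigma_P=Pgg^T$ is invertible. If $G$ is a $P$-Brownian bridge, the limit process of [1] is
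$$G_I^P(f)=G(f)-P(fg)^T\Sigma_P^{-1}G(g),\qquad \operatorname{Var}G_I^P(f)=\min_{p\in\operatorname{span}(1,g)}P(f-p)^2. \tag{1}$$

Except in Section 5, $\mathcal X=\mathbb R$ and $\mu$ is atomless. We write $f_t=1_{]-\infty,t]}$, $F_P(t)=Pf_t$ and $G_I^P(t)=G_I^P(f_t)$. The supremum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. An estimator is a right-continuous function $\hat F$ with values in $[0,1]$, depending measurably on the sample. For a continuous nondecreasing loss $\ell:[0,1]\to\mathbb R_+$, put
$$R_n(I,\ell)=\inf_{\hat F}\ \sup_{P\in\mathcal P^I}\ \mathbb E_P\,\ell\big(\|\hat F-F_P\|\big).$$
We write $R_n(I)$ when $\ell(x)=x$. These quantities are invariant under the change of variable $x\mapsto F_\mu(x)$, so in Sections 3 and 4 we take $\mu$ uniform on $]0,1[$.

Let $w=(w_1,\dots,w_k)$ be positive weights with sum one, and let $J_1,\dots,J_k$ be consecutive intervals, closed on the left, with $\mu(J_j)=w_j$. We denote by $I(w)$ the information that $P(J_j)=w_j$ for all $j$. It has size $k-1$, and $I(1)$ is the absence of information. When $k=m+1$ and the weights are equal we write $I_m^*$.

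Let $B,B_1,B_2,\dots$ be independent standard Brownian bridges. For $x>0$,
$$K(x)=\mathbb P(\|B\|\le x)=\sum_{j\in\mathbb Z}(-1)^je^{-2j^2x^2}=\frac{\sqrt{2\pi}}{x}\sum_{j\ge0}e^{-(2j+1)^2\pi^2/(8x^2)}. \tag{2}$$

We use two classical results.

**Lemma 1** (Anderson [3]). *Let $Y$ be a centered Gaussian element of $C[0,1]$ and $Z$ an independent random element. Then $\mathbb P(\|Y+Z\|\le x)\le\mathbb P(\|Y\|\le x)$ for all $x$.*

**Lemma 2** (local asymptotic minimax bound). *For all $P\in\mathcal P^I$, all $\lambda>0$ and all estimators $\hat F_n$,*
$$\liminf_n\ \sup_{Q\in\mathcal P^I}\mathbb P_Q\big(\sqrt n\|\hat F_n-F_Q\|>\lambda\big)\ge\mathbb P\big(\|G_I^P\|>\lambda\big).$$

This is [22, Theorem 25.21] for the parameter $(F(t_1),\dots,F(t_r))$, the loss $1\{\max_i|x_i|>\lambda\}$ and the paths $(1+sh)P$, with $h$ bounded and orthogonal to $1$ and $g$. These $h$ are dense in the orthogonal complement of $\operatorname{span}(1,g)$, which has finite codimension. The efficient covariance is therefore that of (1). One then lets $\{t_1,\dots,t_r\}$ increase to a dense set.

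## 3 A convex geometry approach to auxiliary information

### 3.1 Partitions hidden in $\mathcal P^I$

**Definition 3.** The weights $w$ are *hidden in $I$* if, for every $\varepsilon>0$, there are Borel sets $A_1,\dots,A_k$ of positive measure, with $\sup A_j\le\inf A_{j+1}$, having the following property. Every law $Q$ with bounded density and $Q(A_j)=w_j$ for all $j$ is within total variation distance $\varepsilon$ of some $P\in\mathcal P^I$.

Let $S\subset\mathbb R^m$ be the support of the law of $g$ under $\mu$. A *representation* of $I$ consists of $k\le m+1$ distinct points $y_j\in S$ and positive weights $w_j$ such that $\sum w_j=1$ and $\sum w_jy_j=0$.

**Proposition 4.** *Every information has a representation. Given a representation and $\varepsilon\in]0,1[$, there are sets $A_1,\dots,A_k$ of positive measure, contained in pairwise disjoint intervals, such that:*

- *$|g-y_j|\le\varepsilon$ on $A_j$;*
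- *if $Q$ has a bounded density and $Q(A_j)=w_j$ for all $j$, then $(1-\varepsilon)Q+\varepsilon R\in\mathcal P^I$ for some law $R$ with density in $[1/2,3/2]$.*

*In particular, a permutation of $w$ is hidden in $I$.*

*Proof.* If $0$ were not interior to the convex hull of $S$, there would be $\theta\ne0$ with $\theta^Tg\ge0$ almost everywhere. Since $\mu g=0$, this would give $\theta^Tg=0$, contradicting the invertibility of $\Sigma_\mu$. Carathéodory's theorem now provides a representation.

For $M$ large, the matrix $\Sigma'=\mu(gg^T1_{|g|\le M})$ is invertible. The bounded function
$$b=(\Sigma')^{-1}\big(g1_{|g|\le M}-\mu(g1_{|g|\le M})\big)$$
satisfies $\mu b=0$ and $\mu(gb^T)=\mathrm{Id}$. Put $\delta=\varepsilon\min\{1,1/(2\sup|b|)\}$. For any law $Q$ with bounded density and $|Qg|\le\delta$, define
$$\frac{dR}{d\mu}=1-\frac{1-\varepsilon}{\varepsilon}\,(Qg)^Tb. \tag{3}$$
This is a probability density with values in $[1/2,3/2]$, and $(1-\varepsilon)Qg+\varepsilon Rg=0$. Hence $(1-\varepsilon)Q+\varepsilon R\in\mathcal P^I$.

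Each set $\{|g-y_j|<\delta\}$ has positive measure. The restriction of $\mu$ to it has infinite support, because $\mu$ is atomless. Choose distinct points in these $k$ supports and disjoint open intervals around them. Let $A_j$ be the intersection of the $j$-th set with the $j$-th interval. If $Q(A_j)=w_j$ for all $j$, then
$$|Qg|=\Big|\sum_j\int_{A_j}(g-y_j)\,dQ\Big|\le\delta,$$
so (3) applies. Finally, one left-to-right order of the $A_j$ occurs along a sequence $\varepsilon\to0$. The corresponding permutation of $w$ is hidden in $I$. ∎

### 3.2 Domination by a partition

**Theorem 5.** *If $w$ is hidden in $I$, then for all $n$ and all continuous nondecreasing losses $\ell$,*
$$R_n(I,\ell)\ge R_n(I(w),\ell).$$
*Hence, for each information of size $m$, one partition into at most $m+1$ intervals is at least as good for all sample sizes and all such losses simultaneously.*

**Remark 6.** Quantiles, ratios of means and other parameters defined by square integrable estimating equations become known expectations once their values are announced. They are therefore covered by Theorem 5.

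*Proof.* Fix $\varepsilon>0$ and take $A_1,\dots,A_k$ from Definition 3. Let $\nu=\sum w_j\,\mu(\cdot\mid A_j)$ and let $T$ be the right-continuous inverse of $F_\nu$. The map $T$ is strictly increasing, sends $\mu$ to $\nu$, and sends almost every point of $J_j$ into $A_j$.

Let $Q'\in\mathcal P^{I(w)}$ have density $q$. Its image $Q$ under $T$ has density $q\circ F_\nu$ with respect to $\nu$, hence a bounded density with respect to $\mu$. Moreover $Q(A_j)=w_j$ and $F_Q\circ T=F_{Q'}$. Choose $P\in\mathcal P^I$ within total variation distance $\varepsilon$ of $Q$. Then $\|F_P-F_Q\|\le\varepsilon$, and the distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $n\varepsilon$.

Given an estimator $\hat F$, define
$$\hat F'(t;X_1,\dots,X_n)=\hat F\big(T(t);T(X_1),\dots,T(X_n)\big).$$
With $\omega_\ell$ the modulus of continuity of $\ell$,
$$\mathbb E_{Q'}\ell(\|\hat F'-F_{Q'}\|)\le\mathbb E_Q\ell(\|\hat F-F_Q\|)\le\mathbb E_P\ell(\|\hat F-F_P\|)+\omega_\ell(\varepsilon)+n\varepsilon\,\ell(1).$$
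The estimator $\hat F'$ does not depend on $Q'$. Take the supremum over $Q'$, then the infimum over $\hat F$, and let $\varepsilon\to0$. ∎

## 4 Asymptotic results and concentration

### 4.1 The optimal concentration bound

We first describe $\mathbb P_n^I$ for $I=I_m^*$. Let $k=m+1$ and let $N_j$ be the number of observations in $J_j$. Let $\mathbb F^{(j)}$ be their empirical distribution function and $F^{(j)}$ the distribution function of $P(\cdot\mid J_j)$.

When no cell is empty, the weights of $\mathbb P_n^I$ are affine functions of $g(X_i)$ and satisfy the constraints [1, Section 5]. They are thus equal to $1/(kN_j)$ on $J_j$, and the informed empirical distribution function is
$$\mathbb F_{n,I}=\frac{j-1+\mathbb F^{(j)}}{k}\quad\text{on }J_j. \tag{4}$$
We extend (4) to all samples by setting $\mathbb F^{(j)}=1/2$ when $N_j=0$. Define
$$\Lambda_m(\lambda)=1-K\big(\lambda\sqrt{m+1}\big)^{m+1}.$$

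**Theorem 7.** *Let $I$ be an information of size $m$ and let $\lambda>0$.*

1. *We have*
$$\sup_{P\in\mathcal P^I}\mathbb P(\|G_I^P\|>\lambda)\ge\Lambda_m(\lambda),\qquad \sup_{P\in\mathcal P^I}\ \sup_t\operatorname{Var}G_I^P(t)\ge\frac1{4(m+1)}.$$
2. *For all estimators $\hat F_n$,*
$$\liminf_n\ \sup_{P\in\mathcal P^I}\mathbb P_P\big(\sqrt n\|\hat F_n-F_P\|>\lambda\big)\ge\Lambda_m(\lambda).$$
3. *For $I=I_m^*$ and $\hat F_n=\mathbb F_{n,I}$, all three inequalities are equalities and the lower limit is a limit.*

**Remark 8.** The supremum over $P$ is essential. At $P=\mu$, the functions $g_i(x)=\sqrt2\cos(i\pi x)$, $1\le i\le m$, give
$$\operatorname{Var}G_I^\mu(t)=\sum_{i>m}\frac{2\sin^2(i\pi t)}{\pi^2i^2}<\frac{2}{\pi^2(m+1/2)},$$
which is below $1/(4(m+1))$ for $m\ge2$. Theorem 10 shows that this information is nevertheless strictly worse than $I_m^*$ in the worst case.

*Proof.* Take a representation $(y_j,w_j)$ and the sets $A_j$ of Proposition 4. Let $P=(1-\varepsilon)Q+\varepsilon R\in\mathcal P^I$, where $Q=\sum w_j\,\mu(\cdot\mid A_j)$. Then $P(A_j)\ge(1-\varepsilon)w_j$ and $\Sigma_P\succeq(\varepsilon/2)\Sigma_\mu$.

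Let $H\subset L^2(P)$ consist of the functions that vanish outside $\bigcup A_j$ and have integral zero on each $A_j$. Write $f=f^H+f^\perp$, where
$$f^H=\sum_j1_{A_j}\big(f-P(f\mid A_j)\big)$$
is the orthogonal projection on $H$. Put $c_t=\Sigma_P^{-1/2}P(f_tg)$, so that $|c_t|\le1$ by Bessel's inequality. By (1),
$$G_I^P(t)=Y_t+Z_t-c_t^T\xi,$$
where
$$Y_t=G(f_t^H),\qquad Z_t=G(f_t^\perp)-c_t^T\Sigma_P^{-1/2}G(g^\perp),\qquad \xi=\Sigma_P^{-1/2}G(g^H).$$

The Gaussian processes $Y$ and $Z$ are uncorrelated, hence independent. Since $|g-y_j|\le\varepsilon$ on $A_j$, we have $P|g^H|^2\le\varepsilon^2$. The lower bound on $\Sigma_P$ then gives $\mathbb E|\xi|^2\le C\varepsilon$, with $C$ depending only on $\Sigma_\mu$.

In distribution,
$$Y_t=\sum_j\sqrt{P(A_j)}\,B_j\big(P(f_t\mid A_j)\big).$$
The $A_j$ lie in disjoint intervals, so at most one term is nonzero at each $t$. Hence $\|Y\|=\max_j\sqrt{P(A_j)}\,\|B_j\|$. By Lemma 1 and Chebyshev's inequality, for every $\eta>0$,
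$$\mathbb P(\|G_I^P\|\le\lambda)\le\prod_jK\bigg(\frac{\lambda+\eta}{\sqrt{(1-\varepsilon)w_j}}\bigg)+\frac{C\varepsilon}{\eta^2}.$$
Letting $\varepsilon\to0$ and then $\eta\to0$, we obtain, for every representation,
$$\inf_{P\in\mathcal P^I}\mathbb P(\|G_I^P\|\le\lambda)\le\prod_jK\big(\lambda/\sqrt{w_j}\big). \tag{5}$$
The same decomposition gives
$$\sup_t\sqrt{\operatorname{Var}G_I^P(t)}\ge\tfrac12\max_j\sqrt{P(A_j)}-\sqrt{C\varepsilon}.$$
Since $\max_j w_j\ge1/(m+1)$, the variance bound follows.

To bound the product in (5) we need a lemma. Related inequalities for theta functions can be found in [8].

**Lemma 9.** *The function $L(s)=\log K(s^{-1/2})$, with $L(0)=0$, is strictly concave on $[0,\infty[$.*

*Proof.* The function $L$ is continuous on $[0,\infty[$ and smooth on $]0,\infty[$. With $q=e^{-2/s}$, Jacobi's triple product turns the first series of (2) into $\prod_{j\ge1}(1-q^{2j})(1-q^{2j-1})^2$. Hence
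$$L(s)=-\sum_{i\ge1}a_ie^{-2i/s}\quad\text{with all }a_i>0.$$
The second derivative of $e^{-2i/s}$ is $4i(i-s)s^{-4}e^{-2i/s}$, so $L''<0$ on $]0,1[$.

For $s\ge1$, the second series of (2) gives
$$L(s)=\tfrac12\log(2\pi s)-\frac{\pi^2s}8+\log\Theta(s),\qquad \Theta(s)=\sum_{j\ge0}e^{-b_js},\qquad b_j=\frac{\pi^2j(j+1)}2.$$
As $\Theta\ge1$, we have $(\log\Theta)''\le\Theta''$. Moreover $b_js\ge9j$, and $u^2e^{-u}\le e^{-u/2}$ for $u\ge9$. Thus
$$s^2L''(s)\le-\tfrac12+\sum_{j\ge1}e^{-9j/2}<0.\qquad∎$$

Complete $w$ with zeros so that it has $m+1$ coordinates. By Jensen's inequality,
$$\prod_jK\big(\lambda/\sqrt{w_j}\big)=\exp\sum_{j=1}^{m+1}L(w_j/\lambda^2)\le K\big(\lambda\sqrt{m+1}\big)^{m+1}, \tag{6}$$
with equality only if all $m+1$ coordinates are equal. This proves the first assertion, and the second follows from Lemma 2.

For $I_m^*$ we have $\|\mathbb F_{n,I}-F_P\|=\max_j\|\mathbb F^{(j)}-F^{(j)}\|/k$. Given the $N_j$, the $k$ norms are independent and their laws do not depend on $P$. Since $N_j/n\to1/k$, Kolmogorov's theorem gives
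$$\sqrt n\|\mathbb F_{n,I}-F_P\|\Rightarrow k^{-1/2}\max_{j\le k}\|B_j\|.$$
Likewise $G_I^P$ is distributed as the process equal to $k^{-1/2}B_j\circ F^{(j)}$ on $J_j$. This proves the third assertion. ∎

### 4.2 Uniqueness of the best information

**Theorem 10.** *Let $I$ have size $m\ge1$. Assume that $\sup_{P\in\mathcal P^I}\mathbb P(\|G_I^P\|>\lambda)=\Lambda_m(\lambda)$ for one $\lambda>0$. Then, up to null sets, $\operatorname{span}(1,g)$ is spanned by the indicators of the $m+1$ equiprobable intervals.*

By Lemma 2, the assumption holds whenever some sequence of estimators attains equality in the second assertion of Theorem 7.

*Proof.* Let $k=m+1$.

*The information is a partition.* By (5) and (6), every representation has exactly $k$ points, each of weight $1/k$. Fix one. Its points $y_1,\dots,y_k$ are affinely independent, since otherwise the weights could be moved until one vanishes.

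Suppose that $y\in S$ is another point, and write $y=\sum\beta_jy_j$ with $\sum\beta_j=1$. Let $s=1/(k\max_j\beta_j)$. Give weight $s$ to $y$ and weight $1/k-s\beta_j$ to $y_j$. These weights are nonnegative, have sum one and barycenter $0$, and at least one vanishes. They therefore define a representation. This forces $s=1/k$, one $\beta_j$ equal to $1$ and the others equal to $0$, which is a contradiction.

Hence $g$ takes the values $y_j$ on the cells $C_j$ of a partition. By affine independence, $\mu(C_j)=1/k$ and $\operatorname{span}(1,g)$ is spanned by the $1_{C_j}$. For $P\in\mathcal P^I$, the process $\sqrt k\,G_I^P$ is distributed as
$$W^P_t=\sum_jB_j\big(P(f_t\mid C_j)\big).$$

*The cells are intervals.* Let $S_j\subset[0,1]$ be the support of $\mu(\cdot\mid C_j)$. It has no isolated point. If the convex hulls of the $S_j$ have disjoint interiors, the proof is complete. Otherwise, after relabeling, there are $x_1<x_2<x_1'$ with $x_1,x_1'\in S_1$ and $x_2\in S_2$. Choose further points $x_j\in S_j$, $j\ge3$, so that all $k+1$ points are distinct, and surround them by disjoint intervals.

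Take a law $Q$ with bounded density and $Q(C_j)=1/k$, as follows. For $j\ge2$, $Q(\cdot\mid C_j)$ is carried by the interval around $x_j$. The law $Q(\cdot\mid C_1)$ gives mass $1/2$ to each of the intervals around $x_1$ and $x_1'$. Then
$$\|W^Q\|=\max\Big\{\|B_1\|,\ \max_{j\ge2}\|B_j+e_jB_1(1/2)\|\Big\},\qquad e_j\in\{0,1\},\quad e_2=1.$$

Put $x=\lambda\sqrt k$ and condition on $B_1$. By Lemma 1, $\mathbb P(\|B+c\|\le x)\le K(x)$ for every constant $c$. This probability tends to $0$ as $|c|\uparrow x$, since $\sup B>0>\inf B$ almost surely. For every $\eta>0$, the event $\{\|B_1\|\le x,\ |B_1(1/2)|>x-\eta\}$ has positive probability. Consequently
$$\mathbb P(\|W^Q\|\le x)<K(x)^k.$$
Now $P_\varepsilon=(1-\varepsilon)Q+\varepsilon\mu$ belongs to $\mathcal P^I$, and $W^{P_\varepsilon}\to W^Q$ uniformly, almost surely. By the portmanteau theorem, the strict inequality also holds for $P_\varepsilon$ when $\varepsilon$ is small. This contradicts the assumption. ∎

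### 4.3 A large number of expectations

Theorem 5 is not asymptotic, so it also applies when $m$ is comparable to $n$ and the Gaussian limit is no longer accurate.

**Theorem 11.** *Let $k=m+1$ and $\tau=\min\{1,\ k\log k/n\}$. As $m\to\infty$, uniformly in $n\ge1$,*
$$\inf_{I\text{ of size }m}R_n(I)\ \sim\ R_n(I_m^*)\ \sim\ \frac{\sqrt{\tau(2-\tau)}}{2k}.$$
*When $\tau\to0$, this is equivalent to $\sqrt{\log m/(2mn)}$ and is attained by the estimator (4).*

For $n\le k\log k$ the right-hand side is $1/(2k)$, which $I_m^*$ achieves with no sample at all.

*Proof.* Set $x=\frac12\sqrt{\tau(2-\tau)}$, so that $\sqrt{1-4x^2}=1-\tau$.

*Lower bound.* The risk is nonincreasing in $n$. Replacing $n$ by $\max(n,\lfloor k\log k\rfloor+1)$ changes $x$ by a factor $1+o(1)$, so we may assume $\tau<1$. By Theorem 5 it suffices to treat $I(w)$, where $w$ has at most $k$ coordinates.

Fix $\varepsilon\in]0,1[$ and let $a=(1-\varepsilon)/k$. There are
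$$r=\sum_j\lfloor w_j/a\rfloor\ge1/a-k\ge\varepsilon k$$
disjoint intervals of length $a$, each inside one cell. Let $t_1,\dots,t_r$ be their midpoints. For $\sigma\in\{-1,1\}^r$, let $P_\sigma$ have density $1+2\sigma_ix$ on the left half of the $i$-th interval, $1-2\sigma_ix$ on its right half, and $1$ outside these intervals. Then $P_\sigma\in\mathcal P^{I(w)}$ and $F_{P_\sigma}(t_i)=t_i+\sigma_iax$.

Draw $\sigma$ uniformly. Given $\hat F$, let $\hat\sigma_i$ be the sign of $\hat F(t_i)-t_i$, with ties broken arbitrarily. If $\hat\sigma\ne\sigma$, then $\|\hat F-F_{P_\sigma}\|\ge ax$. It remains to show that $\mathbb P(\hat\sigma=\sigma)\to0$.

Consider a sample of Poisson size $N$ with mean $n$. Then $\mathbb P(N\ge n)\ge1/2$, and on this event $\hat\sigma$ can be computed from the first $n$ points. In the Poisson experiment, the pairs of counts in the two halves of each interval are sufficient and independent. Given $\sigma_i=\pm1$, the $i$-th pair has the law $p_\pm$ of two independent Poisson variables with means $na(1/2\pm x)$ and $na(1/2\mp x)$. Hence
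$$\mathbb P(\hat\sigma=\sigma)\le2(1-\rho)^r,\qquad \rho=\tfrac12\sum_{y,y'}\min(p_+,p_-)(y,y').$$

Let $\theta=\operatorname{artanh}(2x)$, so that $1/\cosh\theta=1-\tau$. Put $h=na\tau=(1-\varepsilon)\log k$. A direct computation gives
$$\min(p_+,p_-)(y,y')=e^{-h}\,p_*(y,y')\,e^{-\theta|y-y'|},$$
where $p_*$ is the law of two independent Poisson variables with mean $na/(2\cosh\theta)$. Under $p_*$, the mean of $\theta^2(y-y')^2$ is
$$\frac{na\,\theta^2}{\cosh\theta}\le\frac{2na(\cosh\theta-1)}{\cosh\theta}=2h.$$
Jensen's inequality yields $\rho\ge\frac12e^{-h-\sqrt{2h}}$. Thus
$$r\rho\ge\tfrac\varepsilon2\,k^{\varepsilon}e^{-\sqrt{2\log k}}\to\infty,$$
uniformly in $n$ and $w$. Therefore $R_n(I)\ge(1-o(1))(1-\varepsilon)x/k$, and $\varepsilon$ is arbitrary.

*Upper bound.* It suffices to consider sequences along which $m\to\infty$ and $\tau\to\tau_0\in[0,1]$. We use $I_m^*$ and estimators of the form (4), with $\mathbb F^{(j)}$ replaced by some $\hat F^{(j)}$ with values in $[0,1]$. The error is $D/k$, where $D=\max_j\|\hat F^{(j)}-F^{(j)}\|\le1$. The bounds below are uniform in $P$.

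If $\tau_0=1$, take $\hat F^{(j)}=1/2$. Then $D\le1/2\sim x$.

If $\tau_0=0$, take $\hat F^{(j)}=\mathbb F^{(j)}$. Massart's inequality [13] gives $\mathbb P(\|\mathbb F^{(j)}-F^{(j)}\|>u\mid N_j)\le2e^{-2N_ju^2}$. Averaging over the binomial law of $N_j$, we get
$$\mathbb P\big(D>s\sqrt{\tau/2}\big)\le2k\exp\Big(-\frac nk\big(1-e^{-s^2\tau}\big)\Big)=2k^{\,1-(1-e^{-s^2\tau})/\tau}.$$
This tends to $0$ for each $s>1$. The probability vanishes when $s^2\tau>2$, and otherwise is at most $2k^{1-0.4s^2}$. By dominated convergence, $\mathbb ED\le(1+o(1))\sqrt{\tau/2}\sim x$.

If $0<\tau_0<1$, we use the midpoint of the Berk–Jones band [5]. Fix $\tau_0<\tau_1<\tau_2<1$ and set $\kappa=-\log(1-\tau_2)$. Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws, and let $\hat F^{(j)}(t)$ be the midpoint of the interval
$$\big\{p:\ \mathrm{kl}\big(\mathbb F^{(j)}(t),p\big)\le\kappa\big\}.$$
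If $p$ and $p'$ lie in this interval, Jensen's inequality shows that the affinity $\alpha=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$ is at least $e^{-\kappa}$. Hence
$$|p-p'|\le\sqrt{1-\alpha^2}\le\sqrt{\tau_2(2-\tau_2)}.$$

Condition on $N_j=N\ge1$. For $1\le i\le N$, let $u_i<i/N$ solve $\mathrm{kl}(i/N,u_i)=\kappa$. If $F^{(j)}$ falls below the band somewhere, then for some $i$ at least $i$ of the $N$ uniform variables $F^{(j)}(X_l)$, $X_l\in J_j$, are below $u_i$. By Chernoff's bound each of these $N$ events has probability at most $e^{-N\kappa}$. The other side is symmetric. For every $N\ge0$, the band therefore misses $F^{(j)}$ with probability at most
$$(2N+1)(1-\tau_2)^N\le C(1-\tau_1)^N,$$
where $C$ depends only on $\tau_1$ and $\tau_2$. Averaging over $N_j$ and summing over the cells gives $Ck^{1-\tau_1/\tau}\to0$. Thus $\limsup\mathbb ED\le\frac12\sqrt{\tau_2(2-\tau_2)}$, and we let $\tau_2\downarrow\tau_0$. ∎

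## 5 General classes of functions

In this section $(\mathcal X,\mathcal A,\mu)$ is arbitrary and $\mathcal F$ is a countable class of measurable functions with values in $[0,1]$. Define the worst-case variance
$$V(I)=\sup_{P\in\mathcal P^I}\ \sup_{f\in\mathcal F}\operatorname{Var}G_I^P(f)\le\tfrac14,$$
and let $V_m$ be its infimum over all informations of size at most $m$. Let $N_{[\,]}(\varepsilon)$ be the least number of brackets $[l,u]$ with $\mu(u-l)\le\varepsilon$ needed to cover $\mathcal F$.

At the single law $\mu$, the variance can be made small for any Donsker class, by taking the expectations of a finite net. The worst-case variance is governed by brackets instead. The qualitative part of the next result is close to the theorems of Stute and Topsøe on uniformity classes, discussed in [23]. The proof uses the duality of moment problems [10].

**Theorem 12.** *If $m\ge2N_{[\,]}(\varepsilon)$, then $V_m\le\varepsilon$. Conversely, if $I$ has size at most $m$ and $V(I)\le v$, with $0<v\le1/4$, then*
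$$N_{[\,]}(8\sqrt v)\le\bigg(\frac{3(m+1)}{\sqrt v}\bigg)^{2m+2}. \tag{7}$$
*In particular, $V_m\to0$ if and only if all the bracketing numbers are finite.*

*Proof.* Truncate the brackets to $[0,1]$ and let $I$ give the expectations of their endpoints. For $f\in[l,u]$ and $P\in\mathcal P^I$, (1) gives $\operatorname{Var}G_I^P(f)\le P(f-l)^2\le P(u-l)\le\varepsilon$.

For the converse we may assume that the size is $m$. Let $P\in\mathcal P^I$ and $\bar P=(P+\mu)/2\in\mathcal P^I$. For $p\in E=\operatorname{span}(1,g)$,
$$|Pf-\mu f|=|(P-\mu)(f-p)|\le2\sqrt{\bar P(f-p)^2}.$$
Minimizing over $p$, we obtain
$$|Pf-\mu f|\le2\sqrt{V(I)}. \tag{8}$$

Put $\gamma=2\sqrt v\le1$. The function $\Phi(y)=\sup\{Pf:\ P\in\mathcal D,\ Pg=y\}$ is concave and bounded on its domain. This domain contains a neighborhood of $0$, as the densities $1+y^Tb$ show, with $b$ as in (3). Let $\beta$ be a supergradient at $0$ and set $p_+=\Phi(0)+\beta^Tg$. Then $Pf\le Pp_+$ for all $P\in\mathcal D$, so $f\le p_+$ almost everywhere. By (8), $\mu(p_+-f)\le\gamma$. Similarly there is $p_-\in E$ with $p_-\le f$ almost everywhere and $\mu(f-p_-)\le\gamma$. Both have norm at most $2$ in $L^1(\mu)$.

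Take an Auerbach basis $e_0,\dots,e_m$ of $E\subset L^1(\mu)$, so that the $e_i$ and the coordinate functionals have norm one. Round the coordinates of $p_\pm$ to the nearest multiple of $\gamma/(m+1)$, and call the results $\tilde p_\pm$. Then
$$|p_\pm-\tilde p_\pm|\le\Delta:=\frac{\gamma}{2(m+1)}\sum_i|e_i|,\qquad\mu\Delta=\gamma/2.$$
The bracket $[\tilde p_--\Delta,\ \tilde p_++\Delta]$ contains $f$ almost everywhere and has size at most $4\gamma$. Each of the $2m+2$ rounded coordinates takes at most $6(m+1)/\gamma$ values. Since $\mathcal F$ is countable, the brackets can be corrected on a single null set. This proves (7). ∎

**Corollary 13.**

1. *There is a $\mu$-Donsker class of indicators for which $V(I)=1/4$ for every information $I$ of every finite size.*
2. *There is a countable class of sets of VC dimension two such that, for any positive sequence $a_m\downarrow0$, some $\mu$ gives $V_m\ge a_m$ for all large $m$.*

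In the second case, Haussler's covering bound [9] provides $m$ expectations that reduce the variance at $\mu$ itself to $O(m^{-1/2})$.

*Proof.* Let $E_1,E_2,\dots$ be independent events with $\mu(E_i)=1/(i+1)$. They form a Donsker class because $\sum\mu(E_i)^2<\infty$, see [6]. For any information, Bessel's inequality gives
$$\sum_i\frac{|\mu(g\mid E_i)|^2}{i}\le\mu|g|^2.$$
Hence $\mu(g\mid E_i)\to0$ along a subsequence. For each $\varepsilon$, we can thus apply (3) to $Q=\mu(\cdot\mid E_i)$ with $i$ arbitrarily large. This gives $P\in\mathcal P^I$ with $P(E_i)\ge1-\varepsilon$, and (8) yields $V(I)\ge1/4$.

By [23, Proposition 1.7], there is a countable class of subsets of $\mathbb N$, of VC dimension two, with the following property. For any function $M(\varepsilon)\uparrow\infty$ as $\varepsilon\downarrow0$, some $\mu$ satisfies $N_{[\,]}(\varepsilon)\ge M(\varepsilon)$ on $]0,1/3[$. Choose $M$ so that $M(8\sqrt{a_m})$ exceeds the right-hand side of (7) at $v=a_m$, for every $m$. Theorem 12 then excludes $V_m<a_m$ for large $m$. ∎

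The optimality of partitions does not extend from the line to the plane.

**Proposition 14.** *Let $\mu$ be uniform on $[0,1]^2$ and let $\mathcal F$ consist of the indicators $f_t$ of $[0,t_1]\times[0,t_2]$, $t\in\mathbb Q^2\cap[0,1[^2$. The information given by any partition into $m+1$ measurable cells has $V(I)\ge c(m+1)^{-1/2}$, with $c>0$ an absolute constant. On the other hand, $V_m=O(\log^2m/m)$.*

*Proof.* By continuity we may use all real $t$. Intersect the cells with $[0,1/2]^2$, and let $C_j$ be the resulting sets of positive area $a_j$. By (1),
$$V(I)\ge\int\operatorname{Var}G_I^\mu(f_t)\,dt\ge\sum_j\frac1{2a_j}\iint_{C_j\times C_j}\int\big(f_t(x)-f_t(y)\big)^2dt\,dx\,dy.$$
The inner integral is at least $|x-y|_\infty/2$. For each $x$, at least half of $C_j$ satisfies $|x-y|_\infty\ge\sqrt{a_j/8}$. The sum is therefore at least a constant times $\sum a_j^{3/2}\ge(m+1)^{-1/2}/8$.

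For the upper bound we use the decomposition familiar from digital nets [15]. Let $I$ give the probabilities of the $(r+1)2^r$ dyadic rectangles of area $2^{-r}$. Split $[0,t_1]$ into dyadic intervals of distinct lengths $2^{-i}$, $1\le i\le r$, and a remainder inside a dyadic interval of length $2^{-r}$. Above each piece, $[0,t_1]\times[0,t_2]$ consists of whole rectangles and part of at most one more. So there is $p\in\operatorname{span}(1,g)$ such that $f_t-p$ is the indicator of a set covered by $r+1$ rectangles, up to null sets. Hence $V(I)\le(r+1)2^{-r}$. Take the largest $r$ with $(r+1)2^r\le m$. ∎

## 6 Known moments and informed empirical quantiles

The simulations on quantiles in [1] use $\mu=\mathcal N(0,1)$ with known mean and variance. By [1, Section 7], the asymptotic variance of the informed $\alpha$-quantile is that of the empirical quantile with $\alpha(1-\alpha)$ replaced by $\alpha(1-\alpha)-\tilde I_P(\alpha)$, where
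$$\tilde I_P(\alpha)=P(f_qg)^T\Sigma_P^{-1}P(f_qg),\qquad q=F_P^{-1}(\alpha).$$
For the Gaussian median $\tilde I_\mu(1/2)=1/(2\pi)$, which removes about 64% of the variance. No part of this gain is guaranteed by the information itself. The proof combines Theorem 5 with small distant masses, as in [4].

**Proposition 15.** *Let $\mu=\mathcal N(0,1)$ and let $I$ give its first $2r$ moments. The weights $w$ of the $r$-point Gauss–Hermite rule are hidden in $I$, so $R_n(I,\ell)\ge R_n(I(w),\ell)$ for all $n$ and $\ell$. For $r=1$,*
$$R_n(I,\ell)=R_n(I(1),\ell)\qquad\text{and}\qquad\inf_{P\in\mathcal P^I}\ \sup_{0<\alpha<1}\tilde I_P(\alpha)=0.$$

*Proof.* Let $U\subset\mathbb R^{2r}$ be the open set of vectors $(c_1,\dots,c_{2r})$ whose Hankel matrix $(c_{i+j})_{0\le i,j\le r}$, with $c_0=1$, is positive definite. Each of them is the moment vector of a finitely supported law [21, Chapter 9]. The moment vectors of the laws in $\mathcal D$ thus form a convex set whose closure contains $U$. A convex set and its closure have the same interior, so this set contains $U$.

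The Gauss–Hermite rule reproduces the first $2r-1$ moments of $\mu$, and its moment of order $2r$ is too small by $r!$. Fix $\varepsilon\in]0,1[$. Adding $(1-\varepsilon)r!/\varepsilon$ to the last moment of $\mu$ gives a point of $U$. Take the $A_j$ to be sufficiently small intervals around the nodes. Since $U$ is open, for every $Q$ as in Definition 3 there is $R\in\mathcal D$ with $Rg=-(1-\varepsilon)Qg/\varepsilon$. Then $P=(1-\varepsilon)Q+\varepsilon R\in\mathcal P^I$, so $w$ is hidden in $I$.

For $r=1$, Theorem 5 and the inclusion $\mathcal P^I\subset\mathcal D$ give the equality of risks. Now take $Q$ uniform on a sufficiently small symmetric interval inside $[-\varepsilon,\varepsilon]$, and symmetrize $R$. With $g=(x,x^2-1)^T$, the matrix $\Sigma_P$ is diagonal with entries $1$ and $Px^4-1$. Since $1-\varepsilon^2\le\varepsilon Rx^2\le1$,
$$P|x|\le\varepsilon+\sqrt\varepsilon,\qquad Px^4\ge\frac{(1-\varepsilon^2)^2}{\varepsilon}.$$
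Also $|P(f_q(x^2-1))|\le1$. Hence, uniformly in $\alpha$,
$$\tilde I_P(\alpha)\le(P|x|)^2+\frac1{Px^4-1}=O(\varepsilon).\qquad∎$$

As an illustration, consider constant-width bands for $F$ whose asymptotic coverage is 95% uniformly over $\mathcal P^I$. Without information the best half-width is about $1.358/\sqrt n$, and it stays the same when the mean and variance are known. Knowing the two tertiles lowers it to about $0.892/\sqrt n$. By Theorem 7, no pair of expectations does better.
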